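# A SHARP THRESHOLD FOR SANDWICHING IN AUTO-GAMMA MODELS WITH HIGHER ORDER INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Møller's sandwiching algorithm for the auto-gamma model terminates almost surely, however strong the pairwise interactions are. We determine how far this extends to interactions among at most $r\ge3$ components. There is a sharp worst-case threshold
$$J_c=(r-1)^{r-1}/(r-2)^r$$
for an explicit interaction strength $J$, whose definition includes a correction depending on the scan. If $J<J_c$, the gap between the lower and upper processes decays geometrically in mean, at a rate depending only on $r$ and $J$. Above the threshold, in every balanced model with sufficiently large shape parameters, the two processes almost surely have different limits, so the algorithm may never stop. Three variables suffice for this. Changing the coupling does not remove the threshold. For every fixed shape there are models of bounded degree, with $J$ arbitrarily close to $J_c$, on which any coupling of the cyclic Gibbs sampler tracked by coordinatewise intervals needs exponentially many sweeps. The same holds for some dense models on which the Gibbs sampler mixes in logarithmically many sweeps.

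**Keywords:** Auto-gamma model; bounding chains; coupling from the past; Gibbs sampling; higher order interactions; lower bounds; perfect simulation.

AMS MATHEMATICS SUBJECT CLASSIFICATION: 60J22, 62M30, 60K35, 65C05.

## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson (1996), turns a Markov chain into a perfect simulation algorithm whenever one can recognise that the chain has forgotten its initial state. The usual device is to enclose all paths between a lower and an upper process. For repulsive models each of these is updated from the other (Kendall (1998); Häggström and Nelander (1998)). Møller (1998) applied this construction to the auto-gamma model with pairwise interactions. His Theorem 2 states that, for all parameter values and every accuracy $\epsilon>0$, the algorithm stops almost surely. Wilson (2000) obtained exact coalescence for the same model by a layered coupling, and Jovanovski and Madras (2014) gave convergence rates for some hierarchical special cases.

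Møller (1998, Section 3.3 (iv)) attributes his theorem essentially to three properties: the full conditionals are scale families with increasing inverse scale, there is a stationary dominating chain, and this chain has finite mean. He asks whether the method is useful for other continuous distributions. The nearest candidates are auto-gamma models with interactions among up to $r\ge3$ components. They have all three properties, and they arise as posterior distributions for multiplicative Poisson models of $r$-way tables.

We show that for these models the method works up to the interaction strength $J_c$ and, in the worst case, no further. For triple interactions $J_c=4$. Below $J_c$ the expected number of sweeps is logarithmic, on every interaction structure and for all shape parameters (Theorem 1). Above $J_c$ almost sure termination fails for every balanced model with large enough shapes (Theorem 2), so the three properties are not sufficient. One might blame the particular coupling, which never merges two paths. However, Theorem 3 gives an exponential lower bound, from the same threshold onwards, for every coupling of the cyclic Gibbs sampler that is tracked by intervals. In the dense examples the sampler itself converges rapidly (Proposition 2).

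The recursion behind these results is a randomly weighted form of the tree recursion for hypergraph matchings, which Song, Yin and Zhao (2019) analysed up to its uniqueness threshold. The constant $J_c$ comes from that recursion. It is also the critical activity of the hard-core model on the $r$-regular tree (Kelly (1985); Weitz (2006)). The idea of transforming the recursion and measuring errors in a suitably chosen $\ell^q$ norm is taken from Sinclair, Srivastava, Štefankovič and Yin (2017). Here it serves to replace unbounded, dependent random weights by their means. It is known that bounding chains for discrete models may be fast only in a restricted parameter range; see Huber (2004) and, for spin glasses, Péron and Budzynski (2026). We know of no earlier threshold or non-termination result for the auto-gamma algorithm.

Section 2 treats the models below the threshold and Section 3 those above it. The critical case is left open, and the lower bounds concern Gibbs sampling with interval bounds rather than all simulation methods.

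## 2 Auto-gamma models with higher order interactions

Fix an integer $r\ge3$ and set
$$m=r-1,\qquad q=\frac{2m}{m-1},\qquad J_c=\frac{m^m}{(m-1)^{m+1}}.$$
Let $\mathcal E$ be a non-empty family of subsets $e$ of $\{1,\dots,k\}$, called edges, with $2\le|e|\le r$. The target $\pi$ has density
$$f(x)\propto\exp\Big(-\sum_i\beta_ix_i-\sum_{e\in\mathcal E}\beta_e\prod_{j\in e}x_j\Big)\prod_ix_i^{\alpha_i-1}\tag{1}$$
on $(0,\infty)^k$, where all parameters are positive. The $i$th full conditional is the gamma distribution $\Gamma(\alpha_i,\gamma_i(x))$ with shape $\alpha_i$ and inverse scale
$$\gamma_i(x)=\beta_i(1+h_i(x)),\qquad h_i(x)=\sum_{e\ni i}\frac{\beta_e}{\beta_i}\prod_{j\in e\setminus\{i\}}x_j .$$

The coordinates are visited in the order $1,\dots,k$. Split this list into $\chi$ consecutive *classes* such that no edge has two elements in the same class. This is always possible with $\chi=k$, and for an $r$-way table scanned factor by factor we have $\chi=r$. Put $\mu_i=\alpha_i/\beta_i$ and $\Lambda=(r-2)(\chi-2)$, and define
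$$J_0=\max_ih_i(\mu),\qquad J=\max_i\ \max_{\nu}\ h_i\Big(\frac{\alpha_1+\nu_1}{\beta_1},\dots,\frac{\alpha_k+\nu_k}{\beta_k}\Big),\tag{2}$$
where $\nu$ runs through the vectors of non-negative integers with sum at most $\Lambda$. We call $J$ the *interaction strength*. For a three-way table it is the largest value of $J_0$ obtainable by adding one to a single shape parameter. In general
$$J_0\le J\le J_0\,(1+\Lambda/\min_i\alpha_i)^m.\tag{3}$$

### 2.1 Perfect simulation algorithm (higher order auto-gamma)

Let $D(t,i)\sim\Gamma(\alpha_i,\beta_i)$, $t\in\mathbf Z$, $1\le i\le k$, be independent. For a process $Y$, write $Y(t,i)_\leftarrow$ for the vector with components $Y(t,j)$, $j<i$, and $Y(t-1,j)$, $j>i$. The cyclic Gibbs sampler is
$$X(t,i)=D(t,i)/(1+h_i(X(t,i)_\leftarrow)).\tag{4}$$
Møller's lower and upper processes start from $L_n(n)=0$ and $U_n(n)=D(n)$, and for $t>n$ they satisfy
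$$L_n(t,i)=\frac{D(t,i)}{1+h_i(U_n(t,i)_\leftarrow)},\qquad U_n(t,i)=\frac{D(t,i)}{1+h_i(L_n(t,i)_\leftarrow)}.\tag{5}$$
The algorithm with accuracy $\epsilon>0$ has to go back to the time
$$N(\epsilon)=\sup\{n\le0:U_n(0,i)-L_n(0,i)\le\epsilon\text{ for all }i\},$$
where $\sup\emptyset=-\infty$. It returns the midpoint of the box obtained at time 0.

Since the $h_i$ are increasing, induction gives
$$L_n(t)\le L_{n-1}(t)\le U_{n-1}(t)\le U_n(t)\le D(t),\qquad t\ge n.$$
Hence the limits $L_{-\infty}(t)$ and $U_{-\infty}(t)$ exist, and they satisfy (5). A chain (4) started from $\pi$ at time $n-1$ lies between $L_n$ and $U_n$ from time $n$ onwards. Therefore, if the two limits agree almost surely, their common value follows $\pi$.

To obtain accuracy 0 we use the layered coupler of Wilson (2000), which we recall. Let $\xi$ be the logarithm of a $\Gamma(\alpha,1)$ variate, with unimodal density $\psi$. Choose a height uniformly in $(0,\psi(\xi))$, and let $(\xi_-,\xi_+)$ be the interval on which $\psi$ exceeds it. Define $\log\phi(\gamma)$ as the unique point of $\xi+(\xi_+-\xi_-)\mathbf Z$ in $(\xi_--\log\gamma,\ \xi_+-\log\gamma]$.

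Given the height, $\xi$ is uniform on $(\xi_-,\xi_+)$. So $\phi(\gamma)\sim\Gamma(\alpha,\gamma)$, and $\phi$ is non-increasing. Moreover $E(\xi_+-\xi_-)^{-1}=\max\psi=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt\alpha$, whence
$$P(\phi(\gamma)\ne\phi(\gamma'))\le\sqrt\alpha\,|\log(\gamma/\gamma')|.\tag{6}$$

A *block* consists of $T+1$ sweeps of the form (4) followed by one sweep of layered updates. Its first sweep maps every state into a box $[0,D(n)]$, and thereafter we track lower and upper processes. The *exact algorithm* generates independent blocks backwards in time until it finds one in which these processes coalesce. It then passes the resulting state through the later blocks. This is ordinary CFTP, so the output follows $\pi$.

### 2.2 Theoretical results (below the threshold)

The constant $J_c$ enters through the following inequality.

**Lemma 1** *Let $F(y)=\prod_{j=1}^m(1+y_j^q)^{-1/q}$. For all $y,y'\in[0,\infty)^m$,*
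$$|F(y)-F(y')|^q\le\frac1{mJ_c}\sum_{j=1}^m|y_j-y_j'|^q.$$

*Proof:* Put $\theta=1/(q-1)=(m-1)/(m+1)$, so that $1+\theta$ is the exponent conjugate to $q$. Put $p_*=(m-1)/m$ and $u_j=-\log(1+y_j^q)\le0$. Differentiation gives
$$\sum_j|\partial_jF(y)|^{1+\theta}=\exp\Big(\theta\sum_ju_j\Big)\sum_jg(u_j),\qquad g(u)=e^{\theta u}(1-e^u).\tag{7}$$
The function $g$ attains its maximum at the point $u_0$ where $e^{u_0}=\theta/(1+\theta)=p_*/2$. It is concave on $[u_0,0]$, because $g''(u)=e^{\theta u}(\theta^2-(1+\theta)^2e^u)$. At $u_*=\log p_*$ we have $g'(u_*)/g(u_*)=\theta-(m-1)=-m\theta$.

The tangent at $u_*$ lies above $g$ on $[u_0,0]$ by concavity. It also lies above $g$ on $(-\infty,u_0]$, since its slope is negative. Thus $g(u)\le g(u_*)(1-m\theta(u-u_*))$ for all $u\le0$, and
$$\sum_jg(u_j)\le mg(u_*)\Big(1-\theta\sum_j(u_j-u_*)\Big)\le mg(u_*)\exp\Big(-\theta\sum_j(u_j-u_*)\Big).$$
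So (7) is at most $mp_*^{(m+1)\theta}(1-p_*)=p_*^{m-1}$. By the mean value theorem and Hölder's inequality, the asserted bound holds with the constant $p_*^{(m-1)(q-1)}=p_*^{m+1}=1/(mJ_c)$. ∎

**Theorem 1** *Suppose that $J<J_c$. For all integers $T\ge1$ and all $i$,*
$$E\log\frac{U_{-T}(0,i)}{L_{-T}(0,i)}\le6\,(J/J_c)^{T/q}.\tag{8}$$
*Consequently $L_{-\infty}=U_{-\infty}$ almost surely, and*
$$E|N(\epsilon)|\le1+\frac{q\,\big(1+\log_+(6\sum_i\mu_i/\epsilon)\big)}{\log(J_c/J)}.\tag{9}$$
*If $6mk\sum_i\sqrt{\alpha_i}\,(J/J_c)^{T/q}\le1/2$, the exact algorithm generates at most two blocks on average.*

*Proof:* Let $n=-T$, and call $z=(t,i)$ a point. For $e\ni i$, let $\mathrm{pa}(z,e)$ consist of the points $(t,j)$ with $j\in e$, $j<i$, and the points $(t-1,j)$ with $j\in e$, $j>i$. These are called parents of $z$. For $t>n$ put
$$w(z,e)=\frac{\beta_e}{\beta_i}\prod_{z'\in\mathrm{pa}(z,e)}D(z'),\qquad y^+(z)=h_i(U_n(z)_\leftarrow)^{1/q},\qquad y^-(z)=h_i(L_n(z)_\leftarrow)^{1/q},$$
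and $d(z)=y^+(z)-y^-(z)\ge0$. Since $U_n\le D$,
$$d(z)^q\le\sum_{e\ni i}w(z,e).\tag{10}$$
If $t\ge n+2$, then (5) says that
$$y^\pm(z)=\Big(\sum_{e\ni i}w(z,e)\,F\big(y^\mp(z'):z'\in\mathrm{pa}(z,e)\big)^q\Big)^{1/q},$$
where the argument of $F$ is padded with zeros if $|e|<r$. The right side is a weighted $\ell^q$ norm. Minkowski's inequality and Lemma 1 therefore give
$$d(z)^q\le\frac1{mJ_c}\sum_{e\ni i}w(z,e)\sum_{z'\in\mathrm{pa}(z,e)}d(z')^q.\tag{11}$$

Start from $z_0=(0,i)$, iterate (11) until time $n+1$ is reached, and then apply (10). This yields
$$d(z_0)^q\le\sum(mJ_c)^{-\ell}\prod_{a=0}^{\ell}w(z_a,e_a).\tag{12}$$
The sum is over all paths $(z_0,e_0,\dots,z_\ell,e_\ell)$ such that $e_a$ contains the index $i_a$ of $z_a$, $z_{a+1}\in\mathrm{pa}(z_a,e_a)$, and $z_\ell$ is the first point with time $n+1$. Each step lowers the time by at most one, so $\ell\ge T-1$.

A gamma variate may occur in several factors of a product in (12). Let $\nu_a(z')$ be the number of $b<a$ with $z'\in\mathrm{pa}(z_b,e_b)$. By the formula for gamma moments,
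$$E\prod_{a=0}^\ell w(z_a,e_a)=\prod_{a=0}^\ell\bar w_a,\qquad\bar w_a=\frac{\beta_{e_a}}{\beta_{i_a}}\prod_{z'=(t',j)\in\mathrm{pa}(z_a,e_a)}\frac{\alpha_j+\nu_a(z')}{\beta_j}.$$

We claim that $\nu_a$ has total mass at most $\Lambda$ on the set of all parents of $z_a$. Give the point $(t,j)$ the level $\chi t+s$, where $s$ is the number of the class containing $j$. A parent lies between 1 and $\chi-1$ levels below its child. Hence $z_b$ and $z_a$, $b<a$, can share a parent only if $a-b\le\chi-2$. For each such $b$, the set $\mathrm{pa}(z_b,e_b)$ has at most $r-1$ elements. One of them is $z_{b+1}$, whose level is at least that of $z_a$, so it is not a parent of $z_a$. This proves the claim.

By (2), for any initial segment $(z_0,e_0,\dots,z_a)$, the sum of $\bar w_a$ over the choices of $e_a$ is at most $J$. We may therefore generate a random path by choosing $e_a$ with probability $\bar w_a/J$ and then each possible $z_{a+1}$ with probability $1/m$, killing the path with any remaining probability. It follows that $\sum m^{-\ell}\prod_a(\bar w_a/J)\le1$. Taking expectations in (12), we get
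$$E\,d(z_0)^q\le J(J/J_c)^{T-1}=J_c(J/J_c)^T.$$
The derivative of $\log(1+y^q)$ is at most $q$, so $\log(U_n(z_0)/L_n(z_0))\le q\,d(z_0)$. Finally $qJ_c^{1/q}<6$: for $r=3$ it equals $4\sqrt2$, and for $r\ge4$ we have $q\le3$ and $J_c\le27/16$. This proves (8), and with it the equality of the limits.

Next, $U_n(z_0)-L_n(z_0)\le D(z_0)\log(U_n(z_0)/L_n(z_0))$, and the two factors are independent by (5). Markov's inequality gives
$$P(|N(\epsilon)|>T)\le6\epsilon^{-1}(J/J_c)^{T/q}\sum_i\mu_i.$$
Summing the minimum of this bound and 1 over $T$ gives (9).

For the last assertion, let $\Delta$ be the largest of the $k$ values $\log(U/L)$ just before the layered sweep of a block. As long as all coordinates updated in that sweep have coalesced, the two inverse scales at the next coordinate have ratio at most $e^{m\Delta}$. By (6) and (8), the block fails to coalesce with probability at most $m\,E\Delta\sum_i\sqrt{\alpha_i}\le1/2$. ∎

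### 2.3 Comments and examples (below the threshold)

(i) Suppose that the cells $e$ of a possibly incomplete $r$-way table contain independent Poisson counts with means $\beta_e\prod_{j\in e}x_j$, and that the effects $x_j$ have independent gamma priors. The posterior is (1), where $\alpha_j$ is the prior shape plus the corresponding marginal total. The vector $\nu$ in (2) then represents at most $(r-2)^2$ additional marginal counts.

(ii) For fixed $r$ and $J<J_c$, and with the $\alpha_i$ and $\mu_i$ bounded by a power of $k$, Theorem 1 gives accuracy $\epsilon\le1$ in $O(\log(k/\epsilon))$ expected sweeps when the starting times are doubled. It gives an exact sample in $O(\log k)$ expected sweeps. No bound on the degrees is needed.

(iii) The correction in (2) can be large for a scan with many classes. If every variable interacts with at most $d$ others, however, then a point is a parent of at most $d$ points, so $\nu_a\le d$ in the proof. Theorem 1 then holds for every scan order with $J$ replaced by $J_0(1+d/\min_i\alpha_i)^m$. We do not know whether $J$ can always be replaced by $J_0$.

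## 3 Failure of sandwiching above the threshold

Call the model (1) *balanced* if all edges have size $r$ and $h_i(\mu)=J_0$ for every $i$. Any homogeneous model on a regular $r$-uniform hypergraph is balanced. Let $p\in(0,1)$ be the solution of
$$p=1/(1+J_0p^m),\qquad\text{that is,}\qquad J_0p^r=1-p.\tag{13}$$
The map $x\mapsto1/(1+J_0x^m)$ has derivative $-m(1-p)$ at $p$. Since $p$ is decreasing in $J_0$ and equals $(m-1)/m$ when $J_0=J_c$,
$$m(1-p)>1\iff J_0>J_c.\tag{14}$$

### 3.1 Interval algorithms and walk models

An *interval algorithm* maintains a box $I_1\times\dots\times I_k\subseteq[0,\infty)^k$. A run starts from a box containing $[0,D(0)]$, for instance the whole orthant, and visits the coordinates cyclically. At coordinate $i$ it draws a jointly measurable random function $\phi$ of $x_{-i}$. The only requirement is that, conditionally on the past of the run, $\phi(x_{-i})\sim\Gamma(\alpha_i,\gamma_i(x))$ for each $x$ in the current box. It then replaces $I_i$ by an interval containing all values of $\phi$ on the box. The coupling need not be monotone and may depend on the past. Both algorithms in Section 2.1 are of this kind.

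Our examples are built from a $d$-regular graph on $K$ vertices, whose random walk has transition matrix $\mathsf P$. The *walk model* has $k=rK$ variables $(s,v)$, where $1\le s\le r$ and $v$ is a vertex. They are scanned in $\chi=r$ classes according to $s$. Each walk $v_1,\dots,v_r$ in the graph gives an edge $\{(1,v_1),\dots,(r,v_r)\}$, and the parameters are
$$\alpha_i=\alpha,\qquad\beta_i=1,\qquad\beta_e=J_0/(d\alpha)^m.$$
Every variable lies in $d^m$ edges, so the model is balanced.

We use two kinds of graphs. In the *complete* case, $d=K$ and all entries of $\mathsf P$ equal $1/K$; this is a full $r$-way table. In the *sparse* case the graph is simple, and $\lambda$ denotes the norm of $\mathsf P$ on vectors with sum zero. There are arbitrarily large $d$ for which $\lambda\le2/\sqrt d$ is attained for infinitely many $K$ (Lubotzky, Phillips and Sarnak (1988)).

In a uniformly chosen edge containing $(s,v)$, the member of class $s'\ne s$ has distribution $\mathsf P^{|s-s'|}(v,\cdot)$. So any other given variable belongs to at most a fraction $1/d$ of these edges, and
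$$J_0\le J\le J_0\big(1+(\Lambda/d)(1+\Lambda/\alpha)^m\big).\tag{15}$$

### 3.2 Theoretical results (above the threshold)

We first give a criterion for non-termination which involves only the target. For a balanced model, let $X\sim\pi$, $A=\sum_i\alpha_i$ and
$$\Theta=\log(mJ_0)+\sum_i\frac{\alpha_i}{A}\,E\big[m\log(X_i/\mu_i)-\log(1+h_i(X))\big].$$
Given $X_{-i}$, the variate $(1+h_i(X))X_i$ follows $\Gamma(\alpha_i,\beta_i)$. Hence
$$E\log(1+h_i(X))=E\log D(0,i)-E\log X_i.\tag{16}$$

**Proposition 1** *If a balanced model has $\Theta>0$, then $L_{-\infty}(0)\ne U_{-\infty}(0)$ almost surely. In particular, $P(N(\epsilon)=-\infty)\to1$ as $\epsilon\downarrow0$.*

*Proof:* The events $\{L_{-\infty}(t)=U_{-\infty}(t)\}$ increase with $t$ by (5), and they have the same probability. So they coincide up to null sets and are shift invariant. By ergodicity of $D$, their probability is 0 or 1. Suppose, for a contradiction, that it is 1.

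Consider the forward processes $L=L_0$ and $U=U_0$. For $t\ge1$,
$$D(t,i)/(1+h_i(D(t,i)_\leftarrow))\le L(t,i)\le U(t,i)\le D(t,i),$$
and the outer terms have integrable logarithms. The pair $(L(t),U(t))$ is distributed as $(L_{-t}(0),U_{-t}(0))$. Dominated convergence therefore gives
$$E\log L(t,i)\to E\log X_i,\qquad E\log U(t,i)\to E\log X_i\qquad(t\to\infty).\tag{17}$$

Put $\delta(t,i)=\log(U(t,i)/L(t,i))$ for $t\ge1$. Since $\delta(t,i)\le h_i(D(t,i)_\leftarrow)$,
$$E\log\delta(t,i)\le\log J_0.\tag{18}$$
In what follows, $L_j$, $U_j$ and $\delta_j$ denote the values current just before the update $(t,i)$. For any $e\ni i$ and $j\in e\setminus\{i\}$, (5) gives
$$1-\frac{L(t,i)}{U(t,i)}\ \ge\ \frac{\beta_e\prod_{l\in e\setminus\{i\}}U_l}{\gamma_i(U(t,i)_\leftarrow)}\Big(1-\frac{L_j}{U_j}\Big).$$
The first factor on the right has an integrable logarithm, and $1-L/U=1$ at time 0. By induction $\log(1-L/U)$ is integrable at every point. As $\delta\ge1-L/U$, so is $\log\delta(t,i)$.

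Now let $t\ge2$ and put $a_e=\beta_e\prod_{j\in e\setminus\{i\}}L_j\big/\gamma_i(L(t,i)_\leftarrow)$ for $e\ni i$. These numbers have sum less than 1. By Jensen's inequality,
$$\delta(t,i)=\log\Big(1-\sum_{e\ni i}a_e+\sum_{e\ni i}a_e\exp\sum_{j\in e\setminus\{i\}}\delta_j\Big)\ \ge\ \sum_{e\ni i}\ \sum_{j\in e\setminus\{i\}}a_e\delta_j.\tag{19}$$
Let $c_e=\beta_e\prod_{j\in e}\mu_j$. Balance means that $\sum_{e\ni i}c_e=J_0\alpha_i$. Thus the weights $c_e/(mJ_0\alpha_i)$ form a probability distribution on the pairs $(e,j)$ in (19). A second use of Jensen's inequality gives
$$\alpha_i\log\delta(t,i)\ \ge\ \sum_{e\ni i}\ \sum_{j\in e\setminus\{i\}}\frac{c_e}{mJ_0}\Big(\log\frac{mJ_0\alpha_ia_e}{c_e}+\log\delta_j\Big),\tag{20}$$
where, by (5),
$$\frac{\alpha_ia_e}{c_e}=\frac{U(t,i)}{D(t,i)}\prod_{j\in e\setminus\{i\}}\frac{L_j}{\mu_j}.\tag{21}$$

Sum (20) over $i$. On the right, the terms $\log\delta_j$ with a given $j$ have total coefficient $\alpha_j$. The part
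$$b_j=\sum_{i<j}\ \sum_{e\ni i,j}\frac{c_e}{mJ_0}$$
of this coefficient refers to time $t-1$, and the rest refers to time $t$. After cancellation,
$$\sum_jb_j\log\delta(t,j)\ \ge\ \sum_jb_j\log\delta(t-1,j)+Q(t),$$
where $Q(t)$ is the sum over $i$ of the remaining terms in (20). By (21), (17) and (16),
$$EQ(t)\to A\log(mJ_0)+\sum_i\alpha_i\big(E\log X_i-E\log D(0,i)\big)+m\sum_j\alpha_jE\log(X_j/\mu_j)=A\Theta>0.$$
Hence $\sum_jb_jE\log\delta(t,j)\to\infty$, contradicting (18).

So the limits differ almost surely. The last assertion follows because $N(\epsilon)=-\infty$ whenever they differ by more than $\epsilon$ in some coordinate. ∎

**Theorem 2** *Let $J_0>J_c$, define $p$ by (13), and put $w_0=r^{-1}\log(m(1-p))>0$. Consider any balanced model with this value of $J_0$, in any scan order, whose mean shape satisfies*
$$\frac1k\sum_i\alpha_i>\frac{1+w_0}{p\,w_0^2}.\tag{22}$$
*Then $L_{-\infty}(0)\ne U_{-\infty}(0)$ almost surely, and $P(N(\epsilon)=-\infty)\to1$ as $\epsilon\downarrow0$.*

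*Proof:* Under $\pi$, the vector with components $v_i=\log(X_i/(p\mu_i))$ has density proportional to $e^{-V(v)}$, where
$$V(v)=\sum_i\alpha_i(pe^{v_i}-v_i)+p^r\sum_ec_e\exp\sum_{j\in e}v_j.$$
By balance and (13), $\partial_iV(0)=\alpha_i(p-1+J_0p^r)=0$. The second sum in $V$ is convex, so
$$v\cdot\nabla V(v)=v\cdot(\nabla V(v)-\nabla V(0))\ \ge\ p\sum_i\alpha_iv_i(e^{v_i}-1)\ \ge\ p\sum_i\alpha_i\frac{v_i^2}{1+|v_i|}.$$
Integration by parts gives $E[v\cdot\nabla V(v)]=k$. It is justified because (1) is bounded by a constant times a product of gamma densities.

Put $w=\sum_i(\alpha_i/A)E|v_i|$. The function $x^2/(1+x)$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives $w^2/(1+w)\le k/(pA)$, and so $w<w_0$ by (22). Finally, (16) and the inequality $E\log D(0,i)\le\log\mu_i$ give
$$\Theta\ \ge\ \log(mJ_0)+r\sum_i\frac{\alpha_i}AE\log(X_i/\mu_i)\ \ge\ \log(mJ_0p^r)-rw=r(w_0-w)>0.$$
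Proposition 1 completes the proof. ∎

*Remarks:* The right side of (22) depends only on $r$ and $J_0$. Fix $r$, $\chi$ and $J_0\ne J_c$, and let all shapes be sufficiently large. By (3) and Theorems 1 and 2, *every* balanced model with these values then behaves in the same way. The gap decays geometrically in mean if $J_0<J_c$, and it does not tend to zero if $J_0>J_c$.

The next theorem allows any fixed shape and any coupling.

**Theorem 3** *Fix $r\ge3$, $\alpha>0$ and $J_0>J_c$. There are positive constants $\epsilon_0$, $\lambda_0$ and $d_0$ with the following property. Consider a complete walk model, or a sparse one with $d\ge d_0$ and $\lambda\le\lambda_0$. For every interval algorithm and every $T\ge1$,*
$$P(\text{all intervals have length at most }\epsilon_0\text{ after }T\text{ sweeps})\le CTe^{-k/C}.$$
*Here $C$ depends only on $r$, $\alpha$, $J_0$ and, in the sparse case, $d$.*

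*Proof:* Define two processes by $l(0)=0$, $u(0)=D(0)$ and
$$u(t,i)=\phi(l(t,i)_\leftarrow),\qquad l(t,i)=\phi(u(t,i)_\leftarrow),$$
where $\phi$ is the function drawn at the update $(t,i)$. By induction both processes stay in the box. Write
$$u(t,i)=\frac{G^+(t,i)}{1+h_i(l(t,i)_\leftarrow)},\qquad l(t,i)=\frac{G^-(t,i)}{1+h_i(u(t,i)_\leftarrow)},$$
and set $G^\pm(0,i)=D(0,i)$. Given the past, each $G^\pm(t,i)$ follows $\Gamma(\alpha,1)$. So each of the two families $G^+$ and $G^-$ is iid. We use nothing about their joint distribution. Subscripts will denote current values.

By (14), for a small $\rho>0$ the numbers $a=p+\rho<1$ and $b=p-\rho>0$ satisfy $1/(1+J_0b^m)>a$ and $1/(1+J_0a^m)<b$. Choose $\eta>0$ so small that $a(1-\eta)>b(1+\eta)$ and
$$J_0\big(b^m(1+\eta)^m+\eta\big)\le\frac1a-1,\qquad J_0a^m\big((1-\eta)^m-\eta\big)\ge\frac1b-1.\tag{23}$$
Call a variable $j$ *good* if $u_j\ge aG_j^+$ and $l_j\le bG_j^-$, and *bad* otherwise. All variables are good at time 0, and $l_j\le G_j^-$ always holds. A variable $i$ is good after its update if
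$$h_i(l)\le1/a-1\quad\text{and}\quad h_i(u)\ge1/b-1.\tag{24}$$

In the complete case, $h_i(x)$ is $J_0$ times the product of the averages of $x/\alpha$ over the other $m$ classes. By Chernoff's bound, except with probability $CTe^{-k/C}$, every class average of $G^+/\alpha$ and of $G^-/\alpha$ at times $0,\dots,T$ is within $\eta$ of 1. Then (23) implies (24) at every update, and all variables stay good. The average of $u-l$ over a class is therefore at least $\alpha(a(1-\eta)-b(1+\eta))$. Any smaller $\epsilon_0$ settles this case.

In the sparse case, decrease $\epsilon_0$ so that $(1+\epsilon_0)/a<1/b$. With $G\sim\Gamma(\alpha,1)$, put
$$\kappa=P(aG>1+\epsilon_0)+P(bG<1)-1>0,$$
$$M=(1+1/\alpha)^m+1,\qquad\tau=\min\Big\{\frac{\eta^2}{2mM},\frac\kappa3\Big\},\qquad\lambda_0=\frac{\tau}{\sqrt{2m}}.$$
We show that, with high probability, each class always has at most $\tau K$ bad variables.

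Consider the update of one class. For $i$ in this class, let $\langle\cdot\rangle_i$ denote the average over the edges $e\ni i$, and let $W_e^\pm=\prod_{j\in e\setminus\{i\}}G_j^\pm/\alpha$. Then $EW_e^\pm=1$ and $E(W_e^\pm)^2=M-1$. Call $i$ *typical* if, for both signs,
$$|\langle W^\pm\rangle_i-1|\le\eta,\qquad\langle(W^\pm)^2\rangle_i\le M.\tag{25}$$
Two independent uniform edges containing $i$ share another variable with probability at most $m/d$. So both averages have variance $O(1/d)$. By Chebyshev's inequality we can choose $d_0$ such that, for each sign, (25) fails with probability at most $\tau/8$.

For a given sign, the number of failures in the class is a function of $mK$ independent variates, and changing one variate alters it by at most $d^m$. By the bounded differences inequality (McDiarmid (1989)), it exceeds $\tau K/4$ with probability at most $\exp(-\tau^2K/(32md^{2m}))$. Hence, except with probability $CTe^{-k/C}$, at most $\tau K/2$ variables are atypical at each of the $rT$ class updates.

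Work on this event, and assume inductively that each of the other classes has at most $\tau K$ bad variables. If $B$ is the bad set of such a class and $s\ge1$, then
$$\sum_v\big(\mathsf P^s\mathbf 1_B(v)-|B|/K\big)^2\le\lambda^2\tau K.$$
So $\mathsf P^s\mathbf 1_B(v)>2\tau$ for at most $\lambda^2K/\tau$ vertices. Thus, for all but $m\lambda^2K/\tau\le\tau K/2$ variables $i$ in the class being updated, at most a fraction $2m\tau\le\eta^2/M$ of the edges $e\ni i$ have a bad variable in $e\setminus\{i\}$.

If such an $i$ is also typical, these edges contribute at most $\eta$ to $\langle W^\pm\rangle_i$, by the Cauchy–Schwarz inequality. Therefore
$$h_i(l)\le J_0\big(b^m(1+\eta)+\eta\big),\qquad h_i(u)\ge J_0a^m(1-2\eta),$$
and (24) follows from (23). The updated class thus has at most $\tau K$ bad variables, which completes the induction.

Finally, apply Hoeffding's inequality separately to $G^+$ and $G^-$ in one class at time $T$. Except with probability $Ce^{-k/C}$, at least $\kappa K/2>\tau K$ of its variables satisfy both $aG_j^+>1+\epsilon_0$ and $bG_j^-<1$. One of these is good, and for it $u_j-l_j>\epsilon_0$. ∎

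By a union bound over the starting times, CFTP based on such runs must go back exponentially far in $k$, except with exponentially small probability. In the complete case this is not caused by slow convergence of the sampler.

**Proposition 2** *Consider the complete walk model with any $J_0>0$. From any initial state, the total variation distance between $\pi$ and the distribution of the Gibbs sampler after $t$ sweeps is at most $Cke^{-t/C}$, where $C$ depends only on $r$, $\alpha$ and $J_0$.*

*Proof:* Number the class updates $s=1,2,\dots$, and let $S_s$ be the average of $x/\alpha$ over the class just updated. Then
$$S_s=g_s/(1+J_0S_{s-1}\cdots S_{s-m}),$$
where the $g_s$ are iid with mean 1. Let $S'$ come from a second chain (4), started from $\pi$ and driven by the same variates. Put $\delta_s=\log(S_s/S_s')$.

For $s>m$, set $H_s=J_0g_{s-1}\cdots g_{s-m}$. Since $S$ and $S'$ are bounded by $g$, we have $|\delta_s|\le H_s$. The mean value theorem gives
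$$\delta_s=-a_s(\delta_{s-1}+\dots+\delta_{s-m}),\qquad0\le a_s\le H_s/(1+H_s).$$
For the partial sums $\sigma_s=\delta_1+\dots+\delta_s$, with $\sigma_0=0$, this reads
$$\sigma_s=(1-a_s)\sigma_{s-1}+a_s\sigma_{s-r}.\tag{26}$$

Let $R_s$ be the difference between the largest and smallest of $\sigma_{s-m},\dots,\sigma_s$, for $s\ge m$. By (26), $R_s$ is non-increasing. Moreover, each of $\sigma_s,\dots,\sigma_{s+m}$ is a convex combination of $\sigma_{s-m},\dots,\sigma_s$ in which $\sigma_s$ has weight at least $\prod_{j=1}^m(1-a_{s+j})$. Hence
$$R_{s+m}\le B_sR_s,\qquad B_s=1-\prod_{j=1}^m(1+H_{s+j})^{-1}.$$
Jensen's inequality gives $EB_s\le1-(1+J_0)^{-m}$. Also $R_{2m}\le H_{m+1}+\dots+H_{2m}$. This sum and the variables $B_{3m},B_{5m},\dots$ depend on disjoint sets of the $g_s$, so
$$ER_{2m(\ell+1)}\le mJ_0\big(1-(1+J_0)^{-m}\big)^\ell,\qquad\ell\ge0.$$

We finish by a one-shot coupling, in the sense of Roberts and Rosenthal (2002). After $t\ge1$ sweeps, make one sweep of layered updates. As long as the newly updated coordinates agree, the two inverse scales have ratio at most $\exp(mR_{rt})$. By (6), the chains then differ with probability at most $km\sqrt\alpha\,ER_{rt}$. ∎

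### 3.3 Comments and examples (above the threshold)

(i) For an explicit example of non-termination, take $k=r=3$ and
$$f(x)\propto(x_1x_2x_3)^{399}\exp\big(-400(x_1+x_2+x_3)-7200\,x_1x_2x_3\big).$$
Here $J_0=18$, $p=1/3$ and $w_0=\frac13\log\frac43$. The right side of (22) is less than 360, so Theorem 2 applies.

(ii) Large shapes are not needed if the interaction is strong. Let $k=r=3$, $\alpha_i=\alpha$, $\beta_i=1$, and let the single edge have parameter $\beta$. Then $\Theta=\log2-E\log(1+1/H)$, where $H=\beta X_2X_3$ has density proportional to
$$h^{\alpha-1}(1+h)^{-\alpha}\cdot\frac{2K_0(2\sqrt{h/\beta})}{\log\beta}$$
for $\beta\ge e$, and $K_0$ is the modified Bessel function. The last factor is bounded by a constant times $1+|\log h|$, and it tends to 1 as $\beta\to\infty$. So the integral of this expression against $\log(1+1/h)$ stays bounded, whereas its total mass tends to infinity by Fatou's lemma. Thus $\Theta\to\log2$. For every $\alpha>0$, including the auto-exponential case $\alpha=1$, Proposition 1 applies when $\beta$ is large.

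(iii) The constant $J_c$ in Theorem 1 cannot be increased, even for a prescribed common shape $\alpha$. By (15), the walk models in Theorem 3 can have $J$ as close to $J_c$ as we wish. The same is true of non-termination. In the complete walk model, the class totals of $L_n$ and $U_n$ are exactly the processes (5) for a balanced model with $r$ variables, shapes $K\alpha$ and the same $J_0$. Theorem 2 applies to that model for all large $K$.

(iv) The proof of Theorem 2 in Møller (1998) uses one property beyond the three recalled in Section 1, namely that $\gamma_i$ is affine. This makes each relative gap a combination of earlier gaps with total weight less than 1. With edges of size $r$, the total weight in (19) is $mh_i/(1+h_i)$, which may exceed 1. The Gibbs sampler can nevertheless contract, because its errors have signs and cancel, as (26) shows. Intervals record no such cancellation.

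(v) For the hard-core model on $r$-regular graphs, the number $J_c$ marks the onset of computational hardness (Sly and Sun (2014)). Our results make no such claim about (1), which is log-concave in the coordinates $\log x_i$ for all parameter values. They show that a perfect simulation algorithm which is efficient for all these models beyond $J_c$ must give up either the cyclic single-site Gibbs updates or the boxes of Section 3.1. The proof of Proposition 2 suggests bounding ratios of products of coordinates instead. Whether this can be done for general interaction structures is open.
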